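# Two-terminal Erasure Source-Broadcast with $r$ Feedback Reports: The Worst-Case Overhead Is Asymptotically $2/r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary equiprobable source is broadcast over an erasure channel to two users, each of whom must recover a prescribed fraction of it. Tan, Mahdaviani and Khisti showed that the point-to-point bound on the minmax latency is achievable when the stronger user alone acknowledges every slot. We determine how far this feedback can be thinned. Let the stronger user report its erasures only $r$ times, at predetermined instants. We prove that the relative latency overhead, in the worst case over channels and demands, is $(2+o(1))/r$ as $r\to\infty$. The lower bound holds for arbitrary codes, even if the weaker user acknowledges every slot. The upper bound uses linear codes and no feedback from the weaker user. For codes in which the positions recovered by the weaker user do not depend on the source values, a class containing all linear codes, we find the worst-case overhead exactly for every $r$.

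## I. Introduction

Feedback lets a broadcaster serve receivers of very different quality with one transmission. In the erasure source-broadcast problem, each of two users wants a given fraction of a binary source, and the goal is to minimize the time until both are satisfied. Tan, Mahdaviani and Khisti [1] proved that the point-to-point lower bound $w^+$ on this latency is achievable with feedback from both users, and even with feedback from the stronger user only.

Their one-sided scheme consults the feedback after every slot. In practice, acknowledgements are batched, and each batch costs a round trip. It is therefore natural to ask whether a fixed number of reports would do, and whether feedback from the weaker user can replace the missing ones.

The three-user problem with full feedback is treated in [2], and the problem without feedback in [3]. Outer bounds for source broadcast without feedback commonly use the auxiliary variable method of Reznic, Feder and Zamir [4]; see [5] for a general form. Restricted feedback has been studied for independent messages on erasure broadcast channels [6], [7], for fountain codes [8], [9], and for codes against adversarial noise [10], [11]. We know of no earlier bound on source-broadcast latency in terms of the number of reports.

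In this work, we let $\Delta_r$ be the largest relative excess over $w^+$, over all channels and demands, when the stronger user reports at $r$ predetermined times. Our main result is
$$\frac{2-o(1)}{r}\;\le\;\Delta_r\;\le\;\rho_r\;\le\;\frac{2}{r+1},$$
where $\rho_r$ is the value of an explicit convex program. This holds whether the weaker user is silent or acknowledges every slot. Thus no fixed number of reports preserves the theorem of [1] on all channels. In contrast, we show that finitely many reports preserve it on each fixed channel that is not physically degraded. We also show that $\rho_r$ is the exact worst-case overhead, for every $r$, when the positions recovered by the weaker user do not depend on the source values.

Our codes adapt the hybrid of repetition and random linear combinations introduced in [1]. Their loss is the coupon-collector loss familiar from the intermediate performance of rateless codes [12]. The main work is the converse for arbitrary codes. It uses a random subset of the source as an auxiliary variable in the sense of [4], together with the identity between second derivatives of entropy and pairwise mutual informations used by Montanari [13]. The way we compare these derivatives was suggested by the concavity of the Poisson rounding of matroid rank [14].

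## II. System Model

The source $S=(S_1,\dots,S_N)$ consists of independent uniform bits. For $A\subseteq[N]$ we write $S_A=(S_j)_{j\in A}$. In slot $t\in[W]$ the transmitter sends a bit $X_t$. User $k\in\{1,2\}$ observes $Y_k(t)=X_t$ if $Z_k(t)=0$, and an erasure if $Z_k(t)=1$.

The state pairs $(Z_1(t),Z_2(t))$ are i.i.d. and independent of $S$. The erasure rates are $0<\epsilon_1<\epsilon_2<1$, and both users are erased together with probability $\epsilon_{12}$. We put
$$p_k=1-\epsilon_k,\qquad \theta=p_2/p_1<1 .$$
Entropies are in bits.

**Definition 1.** An *$r$-report code* has fixed times $0=t_0\le t_1\le\dots\le t_{r+1}=W$. *Round $i$* is the set of slots $\mathcal R_i=\{t_i+1,\dots,t_{i+1}\}$. The code consists of

1. encoding functions $X_t=f_t(S,Z_1^{t_i},Z_2^{t-1})$ for $t\in\mathcal R_i$, $0\le i\le r$;
2. for each user $k$, a decoder that maps $(Y_k^W,Z_1^{t_r},Z_2^W)$ to a set $T_k\subseteq[N]$ and the correct values $S_{T_k}$.

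The positions outside $T_k$ are declared erased, as in [1]. User 1 reports at times $t_1,\dots,t_r$, while user 2 is allowed to report after every slot.

**Definition 2.** Latency $w$ is *achievable* for the demand $(d_1,d_2)$ if, for every $\delta>0$ and all large $N$, some $r$-report code with $W=wN$ has $\mathbb E|T_k|\ge(1-d_k-\delta)N$ for $k=1,2$. We write $w_r$ for the infimum of achievable latencies.

Given all channel states $Z$, user $k$ has at most $N-|T_k|$ bits of uncertainty about $S$. Hence
$$\mathbb E|T_k|\le H(Y_k^W\mid Z)\le p_kW,\tag{1}$$
and so $w_r\ge w^+:=\max_k(1-d_k)/p_k$. The worst-case overhead is
$$\Delta_r=\sup\,(w_r/w^+-1),$$
taken over all channels and all demands with $w^+>0$. The hardest demand will be the *balanced demand* $d_1=0$, $d_2=1-\theta$, for which both users have point-to-point latency $w^+=1/p_1$.

**Definition 3.** A code is *oblivious* if $T_2$ is a function of $(Z_1^{t_r},Z_2^W)$ alone. We write $\Delta_r^{\rm obl}$ for the worst-case overhead of oblivious codes.

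**Remark 1.** A code is *linear* if every $f_t$ is linear in $S$ for each value of the feedback. With the decoder that outputs every determined bit, a linear code is oblivious. Indeed, $j\in T_2$ exactly when the $j$th unit vector is in the span of the equations received by user 2.

## III. Source-broadcast with $r$ Reports

### A. Repetition Coding

Suppose user 1 lacks a fraction $u$ of the source. If each missing bit is repeated a Poisson number of times with mean $\ln(u/u')/p_1$, the missing fraction drops to $u'$. This takes $u\ln(u/u')/p_1$ slots per source bit.

Accordingly, call a sequence $1=u_0\ge u_1\ge\dots\ge u_{r+1}>0$ a *profile*, and define
$$C(u)=\sum_{i=0}^r u_i\ln\frac{u_i}{u_{i+1}},\qquad \rho_r=\inf\{u_{r+1}:C(u)\le1\}.\tag{2}$$
The function $C$ is convex. With $y_i=\ln(u_i/u_{i+1})$, the optimality conditions are $y_i=e^{y_{i-1}}-1$ for $1\le i\le r$, and $y_0=u_r$. They give
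$$\rho_0=1/e,\qquad\rho_1\approx0.264,\qquad\rho_2\approx0.212,\qquad\rho_3\approx0.179 .$$

**Lemma 1.** We have $\rho_r\le2/(r+1)$. Moreover, every profile satisfies $u_{r+1}\ge\rho_r-(C(u)-1)^+$.

*Proof.* The first claim is trivial for $r\le1$. Otherwise let $z=\sqrt{2/(r+1)}$, $h=(1-z)/(r+1)$ and $u_i=(1-ih)^2$, so that $u_{r+1}=z^2$. The inequality $-\ln(1-y)\le y+y^2/2+y^3/(3(1-y))$ gives
$$u_i\ln\frac{u_i}{u_{i+1}}\le u_i-u_{i+1}+2h^2\Big(1+\frac h{3z}\Big).$$
Summing, $C(u)\le1-z^2+z^2(1-z)^2(1+z)\le1$.

For the second claim, suppose $C(u)=x>1$. By convexity, the profile $1-(1-u_i)/x$ has cost at most 1. Hence $\rho_r\le1-(1-u_{r+1})/x$, and $u_{r+1}\ge1-x+x\rho_r\ge\rho_r-(x-1)$. ∎

### B. Inner Bound

**Theorem 1.** For every channel, demand and $r\ge0$, we have $w_r\le(1+\rho_r)w^+$. If $(\epsilon_{12}/\epsilon_1)^r\le\theta$, then $w_r=w^+$. Both statements hold with linear codes that ignore the feedback of user 2.

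We use the following standard fact. Append $f$ independent uniform columns to a binary matrix with $n$ rows and rank $m$. Then, with probability at least $1-2^{-k}$,
$$\text{the new rank is at least }\min\{n-k,\;m+f\}.\tag{3}$$
This follows from a union bound, since a uniform column lies in a given subspace of codimension $c$ with probability $2^{-c}$.

Our codes are random, and all counts below hold with probability tending to one. The decoders output every determined bit, so they never err. Fixing a good realization of the randomness gives a deterministic linear code.

*Reduction to the balanced demand.* Suppose the balanced demand is met at latency $K/p_1$, where $K\ge1$. A general demand satisfies $1-d_k\le w^+p_k$. If $w^+p_1\le1$, we apply the balanced code to the first $w^+p_1N$ bits, at latency $Kw^+$.

If $w^+p_1>1$, we apply it to the whole source. We then choose a random set of positions of density $\beta=(1-d_2-\theta)^+/(1-\theta)$ and send random linear combinations of those bits. User 2 lacks at most $\beta(1-\theta)N+o(N)$ of them. By (3), it recovers them, and so meets its demand, after an additional latency arbitrarily close to $\beta(1-\theta)/p_2\le w^+-1/p_1$. The total is again at most $Kw^+$.

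*The code for the balanced demand.* Fix $\delta>0$ and a profile with $C(u)\le1$. By decreasing $u_{r+1}$, we may assume $C(u)=1$. Let $F$ be the first $\varphi N$ positions, with $\varphi$ chosen below. Let $V_t$ be a fresh uniformly random linear combination of $S_F$ for each slot $t$.

In Phase I, we start with $A_0=[N]$. In round $i$, each $j\in A_i$ is assigned an independent Poisson number of slots with mean $\ln(u_i/u_{i+1})/p_1$. A slot $t$ assigned to $j$ carries $S_j+V_t$. A user *hears* $j$ if it receives such a slot. The set $A_{i+1}$ consists of the positions of $A_i$ that user 1 has not heard. The $r$ reports tell everyone $A_1,\dots,A_r$.

The positions evolve independently and identically. Thus $|A_i|=u_iN+o(N)$, and the round lengths concentrate. We fix each length in advance at its mean plus $N^{2/3}$ and leave spare slots idle; overflow has vanishing probability. Phase I lasts $N/p_1+o(N)$ slots.

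Let $\tau$ be the probability that user 2 hears a given position. User 2 receives on average $\theta$ slots per position, so $\tau\le\theta$. We choose $\varphi\in[0,1]$ with
$$\varphi+(1-\varphi)\tau=\theta.\tag{4}$$

In Phase II, we send $V_t$ alone for $\delta N$ slots. User 2 now has $(\theta+p_2\delta)N+o(N)$ equations. They involve only $F$ and the positions it has heard, which by (4) make $\theta N+o(N)$ unknowns. The columns of the heard positions outside $F$ have disjoint nonempty supports. The columns of $F$ are uniform and independent of the others. By (3), user 2 solves for all these unknowns and meets its demand.

The same argument shows that the equations of user 1 have rank at least
$$\big(\varphi+(1-\varphi)(1-u_{r+1})\big)N-o(N)\ge(1-u_{r+1})N-o(N).$$

In Phase III, we send $(u_{r+1}/p_1+\delta)N$ random linear combinations of the whole source. Applying (3) on the remaining solution space shows that user 1 recovers everything.

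Phases II and III need no further report and belong to round $r$. The total latency is $(1+u_{r+1})/p_1+2\delta+o(1)$. This proves the first statement of Theorem 1.

### C. Minmax Latency Optimality on a Fixed Channel

Now assume $\epsilon_{12}^r\le\theta\epsilon_1^r$. In rounds $0,\dots,r-1$, we assign exactly one slot to each $j\in A_i$, again carrying $S_j+V_t$. In round $r$, we send $(\epsilon_1^r/p_1+\delta)N$ random linear combinations of $S_{F\cup A_r}$. The latency is $1/p_1+\delta+o(1)$.

User 2 hears a given position with probability at most $\theta(1-\epsilon_1^r)$. The position lies in $A_r$ and is unheard by user 2 with probability $\epsilon_{12}^r$. Let $\tau$ be the sum of these two probabilities. Then $\tau\le\theta$, and we define $\varphi$ by (4).

For each user, the equations received in round $r$ outnumber its unheard positions in $A_r$ by a positive multiple of $N$. By (3), the columns of those unheard positions outside $F$ are independent. They vanish in the earlier rounds, where the heard columns have disjoint supports. So all nonzero columns outside $F$ are independent.

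Including $F$, user 1 has $N$ unknowns and user 2 has $\theta N+o(N)$. User $k$ has $p_k\delta N+o(N)$ more equations than unknowns, so both decode by (3). This completes the proof of Theorem 1. ∎

Thus finitely many reports achieve $w^+$ whenever $\epsilon_{12}<\epsilon_1$. For independent erasures with $\epsilon_1=0.1$ and $\epsilon_2=0.5$, one report is enough.

## IV. Outer Bound for Arbitrary Codes

**Theorem 2.** For each $r\ge2$, take independent erasures with $\epsilon_1=e^{-1/r^2}$ and $\theta=r^{-3}$, and take the balanced demand. Then
$$\frac{w_r}{w^+}\ge1+\frac{2-o(1)}r\qquad(r\to\infty).$$
Consequently $\Delta_r=(2+o(1))/r$, and $\Delta_r>0$ for every $r$.

The last sentence follows from Theorem 1, Lemma 1 and the monotonicity of $\Delta_r$ in $r$.

To prove the bound, we show that the demand of user 2 limits the dependence between two transmissions of the same round. We deduce that almost every transmission is nearly a single source bit, once user 1 is given a small random part of the source. Two transmissions of one round must then sometimes carry the same bit, and we count these collisions.

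### A. Revealing the Transmissions and the Source

Put $\lambda=r^{-2}$, so that $\lambda(1-\lambda)\le p_1\le\lambda$. Let $w$ be achievable and let $L=\lambda w\ge1$. Since $w/w^+\ge(1-\lambda)L$, it suffices to show that $L-1\ge(2-o(1))/r$. We may assume $L\le1+2/r$.

Fix a code with $N$ large, $W=wN$ and
$$\mathbb E|T_1|\ge(1-\theta)N,\qquad\mathbb E|T_2|\ge\theta(1-\theta)N.\tag{5}$$
Note that $p_2W\le2\theta N$. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$ and are uniform in $N$ and in the code.

We rescale time so that round $i$ occupies $[s_i,s_{i+1}]\subseteq[0,L]$, where $s_i=\lambda t_i/N$. Let $x_i=s_{i+1}-s_i$. We add $O(\sqrt r)$ reports that the code ignores and delete empty rounds. There are then $R\le(1+o(1))r$ rounds, each with $0<x_i\le r^{-1/2}$. Set
$$\gamma=r^{-1/10},\qquad b_0=\sqrt\gamma,\qquad a=\gamma/r .$$
Let $J$ be the set of $s\in[0,L]$ at distance at least $a$ from every $s_i$. Its complement has measure $O(\gamma)$.

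We generate the erasures of user 1 as follows. At the points of a Poisson process of rate $N$ in $s$, we draw a uniform slot of the current round, with replacement. User 1 receives the slots drawn at least once. This has the right law, because each slot is drawn an independent Poisson$(\lambda)$ number of times.

Independently, we give each source position an exponential clock of rate 1. Let $B=B(b)$ be the set of positions whose clocks have rung by time $b$. It has density $1-e^{-b}$.

The *context* at $(s,b)$ consists of $Z_2^W$, the draws up to time $s$ with their transmitted bits, and the clock rings up to time $b$ with their source bits. Given the context, each $X_t$ of the current round is a known function of $S$.

In this section, $\mathsf E,\mathsf H,\mathsf I$, Var and Cov are computed under the posterior law of $S$ given the context. They are therefore random variables. The slots $t,t'$ are independent and uniform in the current round, and $\mathbb E$ averages over them and over the context. Define the following functions of $(s,b)$:
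$$\ell=\frac1N\mathbb E\,\mathsf H(S),\qquad\eta=\mathbb E\,\mathsf H(X_t),\qquad\kappa=N\,\mathbb E\,\mathsf I(X_t;X_{t'}),$$
$$\nu=\frac1N\sum_j\mathbb E\,\mathsf H(S_j),\qquad\omega=\frac1N\sum_{j\ne j'}\mathbb E\,\mathsf I(S_j;S_{j'}).$$

Consider the mean of any function of the posterior. Inside a round, its $s$-derivative is $N$ times the expected change caused by revealing $X_t$. Its $b$-derivative is the sum over $j$ of the expected change caused by revealing $S_j$. Hence
$$\partial_s\ell=-\eta,\qquad\partial_s\eta=-\kappa,\qquad\partial_b\ell=-\nu,\qquad\partial_b\nu=-\nu-\omega.\tag{6}$$
The function $\ell$ is continuous across rounds. It satisfies $\ell(0,b)=e^{-b}$, and $\ell(L,b)\le\theta$ by (5). Thus
$$\int_0^L\eta\,ds\ge e^{-b}-\theta.\tag{7}$$

### B. The Constraint from the Weaker User

Fix $b$. Let $\bar\eta_i$ be the average over $t\in\mathcal R_i$ of
$$h_t=H(X_t\mid Y_2^{t-1},Z_1^{t_i},B,S_B),$$
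and write $\bar\eta(s)=\bar\eta_i$ on round $i$. We have
$$p_2\sum_th_t\overset{(a)}=H(Y_2^W\mid Z,B,S_B)\overset{(b)}\le p_2W-I(S_B;Y_2^W\mid Z,B)\overset{(c)}\le p_2W-(1-e^{-b})\,\mathbb E|T_2|,$$
where

- (a) is the chain rule, since $X_t$ and $Y_2^{t-1}$ depend on the states only through $(Z_1^{t_i},Z_2^{t-1})$, which is independent of $Z_2(t)$;
- (b) follows from (1);
- (c) holds because user 2 knows $S_{B\cap T_2}$, and $B$ is independent of $T_2$.

Multiplying by $\lambda/(p_2N)$, and using (5) and $\lambda\ge p_1$, gives
$$\int_0^L\bar\eta\,ds\le e^{-b}+(L-1)+\theta.\tag{8}$$

The bits drawn during $[s_i,s]$ can be described by first giving $Y_2^{t_{i+1}}$, and then giving each drawn $X_t$ separately. The first part has entropy at most $2\theta N$ given $Z_2^W$. The draws of round $i$ are independent of $(Z_1^{t_i},Z_2^W)$, so a draw of slot $t$ costs at most $h_t$ on average. Therefore
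$$\int_{s_i}^s\eta\le(s-s_i)\bar\eta_i+2\theta\qquad(s_i\le s\le s_{i+1}).\tag{9}$$

Suppose $x_i>a$. Since $\eta$ is nonincreasing within a round, (9) gives $\eta(s_i+a)\le\bar\eta_i+2\theta/a$. Integrating by parts and using (9) again on $[s_i,s_i+a]$,
$$\begin{aligned}\int_{s_i+a}^{s_{i+1}}(s_{i+1}-s)\kappa\,ds&=(x_i-a)\,\eta(s_i+a)-\int_{s_i+a}^{s_{i+1}}\eta\\&\le x_i\bar\eta_i-\int_{s_i}^{s_{i+1}}\eta+\frac{2\theta x_i}a.\end{aligned}$$
For the remaining rounds, (9) gives $0\le x_i\bar\eta_i-\int_{s_i}^{s_{i+1}}\eta+2\theta$. We sum over all rounds and apply (7) and (8). The error terms total $O(\theta/a+\theta R)=o(1/r)$, which proves the following.

**Lemma 2.** Let $s^+$ denote the end of the round containing $s$. For every $b$,
$$\int_J(s^+-s)\,\kappa\,ds\le L-1+o(1/r).$$
In particular, $\int_J\kappa\,ds=O(1/\gamma)$.

### C. Dependence between Source Bits

Since $0\le\eta\le1$, we have
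$$1-s\le\ell(s,0)\le L-s+\theta=1-s+O(1/r).\tag{10}$$
We need a corresponding lower bound for $b>0$. Let $\Omega$ consist of $Z_2^W$ and all the draws, without their values. Let $X_{>s}$ be the bits drawn after time $s$. Given $\Omega$, they are a function of $S$, and
$$2\theta+\int_s^L\bar\eta\;\overset{(a)}\ge\;\frac1NH(X_{>s}\mid\Omega,B,S_B)\;\overset{(b)}\ge\;\frac{e^{-b}}NH(X_{>s}\mid\Omega)\;\overset{(c)}\ge\;e^{-b}(1-s-\theta),$$
where

- (a) uses the description behind (9), with all of $Y_2^W$ given first;
- (b) follows from Shearer's inequality [15] in the form $H(S_B\mid U,B)\ge(1-e^{-b})H(S\mid U)$, for $B$ independent of $(S,U)$; as the source bits are independent, this gives $I(S_B;X_{>s}\mid\Omega,B)\le(1-e^{-b})H(X_{>s}\mid\Omega)$;
- (c) holds because $H(X_{>s}\mid\Omega)\ge N(\ell(s,0)-\ell(L,0))$.

Combining this with (9) and (8),
$$\ell(s,b)\ge e^{-b}-\int_0^s\bar\eta-2\theta R\ge\int_s^L\bar\eta-O(1/r)\ge e^{-b}(1-s)-O(1/r).\tag{11}$$

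By (6), $\partial_b(e^b\nu)=-e^b\omega\le0$. Hence $\ell(s,0)-\ell(s,b)\ge(1-e^{-b})\,e^b\nu(s,b)$. Also $\nu\ge\ell$, by subadditivity of entropy. For $b\in[b_0,2b_0]$, the estimates (10) and (11) therefore yield
$$1-s-O(1/r)\le e^b\nu(s,b)\le1-s+O\big(1/(rb_0)\big).$$
Integrating $\partial_b(e^b\nu)=-e^b\omega$ over this interval gives the second part of the next lemma.

**Lemma 3.** Uniformly in $s\in[0,L]$, we have $\nu(s,b)\le1-s+o(1)$ for $b\in[b_0,2b_0]$, and
$$\int_{b_0}^{2b_0}\omega\,db=O\big(1/(rb_0)\big).$$

### D. Almost Every Transmission Is Nearly a Source Bit

We now represent bits by $\pm1$. For such variables we have the standard inequalities
$$\operatorname{Var}X\le\mathsf H(X)\le\sqrt{\operatorname{Var}X},\qquad\operatorname{Cov}(X,X')^2\le2\,\mathsf I(X;X'),\tag{12}$$
the last of which follows from Pinsker's inequality. For the current slot $t$, put
$$m_j=\mathsf ES_j,\qquad D_j=\mathsf E[S_j\mid X_t]-m_j,\qquad v_j=\mathsf ED_j^2,\qquad Q_t=\sum_j(1+m_j^2)v_j .$$
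Then $v_j\le1$, and Pinsker's inequality gives $v_j\le2\,\mathsf I(X_t;S_j)$. We use the average
$$\langle\,\cdot\,\rangle=\frac1{b_0}\int_{b_0}^{2b_0}\!\!\int_0^L\mathbb E[\,\cdot\,]\,ds\,db,$$
whose total mass is $L=1+o(1)$.

*Step 1: an approximate Bessel inequality.* We claim that
$$\langle(Q_t-1)^+\rangle=o(1).\tag{13}$$

Fix $s$ and $t$. As $b$ grows, $\mathsf H(X_t)$ is a supermartingale in $[0,1]$ with drift $-\sum_j\mathsf I(X_t;S_j)$. The expected integral of $\sum_j\mathsf I(X_t;S_j)$ over all $b$ is therefore at most 1. By optional stopping, the part accumulated after $\mathsf H(X_t)$ first falls below $\gamma$ is at most $\gamma$. Since $Q_t\le4\sum_j\mathsf I(X_t;S_j)$, the two cases $s\notin J$ and $\mathsf H(X_t)<\gamma$ contribute $O(\gamma/b_0)=o(1)$ to (13).

For the remaining case, fix a context and work in $L^2$ of the posterior. Let
$$\xi_t=\frac{X_t-\mathsf EX_t}{\sqrt{\operatorname{Var}X_t}}\quad\text{if }\mathsf H(X_t)\ge\gamma,$$
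and let $\xi_t=0$ otherwise. Define $\sigma_j=\sqrt{1+m_j^2}\,(S_j-m_j)$ and the operator $Q=\sum_j\sigma_j\sigma_j^*$. Because $X_t$ is binary, $D_j$ is the projection of $S_j$ on $\xi_t$ whenever $\xi_t\ne0$. In that case $Q_t=\xi_t^*Q\xi_t$.

The nonzero eigenvalues of $Q$ are those of the Gram matrix of the $\sigma_j$. Its diagonal entries are $1-m_j^4\le1$. So the Gram matrix is at most $I+G$ in the semidefinite order, where $G$ is its off-diagonal part. Let $P$ be the positive part of $Q-I$. Monotonicity of eigenvalues and (12) give, in Frobenius norm,
$$\|P\|_F^2\le\|G\|_F^2\le8\sum_{j\ne j'}\mathsf I(S_j;S_{j'}).$$
Let $\Gamma$ be the average of $\xi_t\xi_t^*$ over the round. Since $\operatorname{Var}X_t\ge\gamma^2$ when $\xi_t\ne0$, (12) also gives
$$\|\Gamma\|_F^2=\operatorname*{avg}_{t,t'}(\xi_t^*\xi_{t'})^2\le2\gamma^{-4}\operatorname*{avg}_{t,t'}\mathsf I(X_t;X_{t'}).$$
As $Q\preceq I+P$, we obtain
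$$\mathbb E\big[\mathbf 1\{\xi_t\ne0\}(Q_t-1)^+\big]\le\mathbb E\operatorname{tr}(P\Gamma)\le\mathbb E\,\|P\|_F\|\Gamma\|_F\le4\gamma^{-2}\sqrt{\omega\kappa}.$$
By Cauchy–Schwarz and Lemmas 2 and 3, the contribution of $s\in J$ is at most
$$4\gamma^{-2}\sqrt{\langle\omega\rangle\langle\mathbf 1_J\kappa\rangle}=O(\gamma^{-3}r^{-1/2})=o(1).$$
This proves (13).

*Step 2: the posterior means move in single jumps.* For $k\in\{2,4\}$, the quantity $N^{-1}\sum_j\mathbb E\,m_j^k$ equals $1-e^{-b}$ at $s=0$. By (5), it is at least $1-\theta$ at $s=L$. The differentiation rule gives
$$\Big\langle\sum_j\mathsf E\big[(m_j+D_j)^k-m_j^k\big]\Big\rangle\ge1-o(1).\tag{14}$$

For $k=2$, this reads $\langle\sum_jv_j\rangle\ge1-o(1)$. But $\langle Q_t\rangle\le1+o(1)$ by (13), so $\langle\sum_jm_j^2v_j\rangle=o(1)$. By Cauchy–Schwarz, $\langle\sum_j|m_j|v_j\rangle=o(1)$.

For $k=4$, we use $\mathsf ED_j=0$ and $|D_j|\le2$ to get
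$$\mathsf E\big[(m_j+D_j)^4-m_j^4\big]\le14|m_j|v_j+\mathsf ED_j^4 .$$
Hence $\langle\sum_j\mathsf ED_j^4\rangle\ge1-o(1)$.

Let $\mu=\mathsf EX_t$. By (7), $\langle\mathsf H(X_t)\rangle\ge1-o(1)$, and then (12) gives $\langle\mu^2\rangle=o(1)$. So $|\mu|=o(1)$ outside a set of $\langle\cdot\rangle$-measure $o(1)$. Since $D_j$ is a multiple of $X_t-\mu$, outside that set we have
$$\mathsf ED_j^4=v_j^2\,\frac{1+3\mu^2}{1-\mu^2}=(1+o(1))v_j^2.$$
The exceptional set contributes $o(1)$, by (13) and the bound $\sum_j\mathsf ED_j^4\le4Q_t$. Thus $\langle\sum_jv_j^2\rangle\ge1-o(1)$.

Finally, $\sum_jv_j^2\le\max_jv_j+(Q_t-1)^+$, so $\langle\max_jv_j\rangle\ge1-o(1)$. Markov's inequality yields the following.

**Lemma 4.** There is $\zeta=o(1)$ such that $\max_jv_j\ge1-\zeta$ outside a set of $\langle\cdot\rangle$-measure $o(1)$.

### E. Counting Collisions

In a given context, call slot $t$ *plain* if $v_j\ge1-\zeta$ for some $j$, and call the least such $j$ its *label*. Since $\mathsf E\operatorname{Var}(S_j\mid X_t)=1-m_j^2-v_j$, the inequalities (12) show that
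$$\mathsf H(S_j)\ge1-\zeta,\qquad\mathsf H(S_j\mid X_t)\le\sqrt\zeta .$$
Two plain slots with the same label $j$, equal or not, therefore satisfy
$$\mathsf I(X_t;X_{t'})\ge\mathsf H(S_j)-\mathsf H(S_j\mid X_t)-\mathsf H(S_j\mid X_{t'})\ge1-3\sqrt\zeta .$$

Let $\phi$ be the fraction of plain slots in the current round, and let $n$ be the number of labels they use. Two uniform slots are plain with the same label with probability at least $\phi^2/n$, where $0/0=0$. Also $\mathbb En\le N\nu/(1-\zeta)$. With $f=\mathbb E\phi$, Cauchy–Schwarz gives
$$\kappa\,\nu\ge(1-o(1))f^2.\tag{15}$$

By Lemma 4, we can fix $b\in[b_0,2b_0]$ with $\int_0^L(1-f)\,ds=o(1)$. Put $J_i=J\cap[s_i,s_{i+1}]$ and $z_i=\int_{J_i}f^2\,ds$. Then $z_i\le x_i$ and $\sum_i(x_i-z_i)=o(1)$. Because $0\le f^2\le1$,
$$\int_{J_i}(s_{i+1}-s)f^2\,ds\ge z_i^2/2 .$$

Fix $\alpha>0$. For large $r$, Lemma 3 gives $\nu\le1+\alpha-s_i$ throughout round $i$. Lemma 2, (15) and Cauchy–Schwarz now give
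$$L-1+o(1/r)\;\ge\;\frac{1-o(1)}2\sum_i\frac{z_i^2}{1+\alpha-s_i}\;\ge\;\frac{1-o(1)}{2R}\Big(\sum_i\frac{z_i}{\sqrt{1+\alpha-s_i}}\Big)^2 .$$
Since $\max_ix_i\to0$ and $L\to1$, the last sum tends to
$$\int_0^1\frac{ds}{\sqrt{1+\alpha-s}}=2\big(\sqrt{1+\alpha}-\sqrt\alpha\big).$$
Recall that $R\le(1+o(1))r$. Letting $\alpha\to0$ gives $L-1\ge(2-o(1))/r$, which proves Theorem 2. ∎

## V. Outer Bound for Oblivious Codes

For oblivious codes, a different argument gives the exact worst-case overhead for each $r$.

**Theorem 3.** Take independent erasures and the balanced demand, and let $c=-\ln(1-p_1)/p_1$. Every latency $w$ achievable by oblivious $r$-report codes satisfies
$$\frac w{w^+}\ge\frac{1+\rho_r}{c+2\sqrt\theta+\theta}.$$
Consequently $\Delta_r^{\rm obl}=\rho_r$ for every $r\ge0$.

The last sentence follows from Theorem 1 on letting $p_1,\theta\to0$.

In this section, $\mathsf H$ and $\mathsf I$ are computed over the uniform source with all other randomness held fixed. Let $\mathcal F_t$ be the feedback available after slot $t$, including any report made at time $t$. Then $\mathcal F_{t-1}$ determines $X_t$ as a function of $S$, and $\mathcal F_W$ determines $T_2$.

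### A. Predicting the Recovered Positions

Define
$$\pi_t(j)=\Pr(j\in T_2\mid\mathcal F_t),\qquad q_t(j)=\Pr(j\in T_2\mid\mathcal F_{t-1},Z_2(t)=0),$$
and let $E_t(\alpha)=\{j:q_t(j)\ge\alpha\}$. The vector $q_t$ is determined by $\mathcal F_{t-1}$. It predicts what user 2 would eventually recover if it received slot $t$.

The set function $g_t(A)=\mathsf I(S_A;Y_2^t)=|A|-\mathsf H(S_A\mid Y_2^t)$ is supermodular and vanishes on the empty set. By Lovász's theorem [16], the extension
$$\hat g_t(\pi)=\int_0^1g_t(\{j:\pi(j)\ge\alpha\})\,d\alpha$$
of such a function is concave on $[0,1]^N$. With $\bar\pi_t=\mathbb E[\pi_t\mid\mathcal F_{t-1},Z_2(t)]$, we get
$$\begin{aligned}\mathbb E\,\hat g_t(\pi_t)&\overset{(a)}\le\mathbb E\,\hat g_t(\bar\pi_t)\\&\overset{(b)}=\mathbb E\,\hat g_{t-1}(\bar\pi_t)+p_2\,\mathbb E\int_0^1\mathsf I(S_{E_t(\alpha)};X_t\mid Y_2^{t-1})\,d\alpha\\&\overset{(c)}\le\mathbb E\,\hat g_{t-1}(\pi_{t-1})+p_2\,\mathbb E\int_0^1\big[1-\mathsf H(X_t\mid Y_2^{t-1},S_{E_t(\alpha)})\big]\,d\alpha,\end{aligned}$$
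where

- (a) is Jensen's inequality, as $\mathcal F_{t-1}$ and $Z_2(t)$ determine $g_t$;
- (b) is the chain rule, as $\bar\pi_t=q_t$ when $Z_2(t)=0$, and $g_t=g_{t-1}$ otherwise;
- (c) uses Jensen's inequality given $\mathcal F_{t-1}$, and $\mathsf H(X_t)\le1$.

We have $g_0=0$. Since the code is oblivious, $\hat g_W(\pi_W)=g_W(T_2)=|T_2|$. Summing over $t$ proves the following.

**Lemma 5.** Every oblivious code satisfies
$$\sum_t\mathbb E\int_0^1\mathsf H(X_t\mid Y_2^{t-1},S_{E_t(\alpha)})\,d\alpha\le W-\frac{\mathbb E|T_2|}{p_2}.$$

### B. Describing the Output of the Stronger User

Write $\mathbb E|T_2|=x\theta N$, so that $x\le p_1w$ by (1). Let $\tau_j$ be the first slot $t$ with $Z_2(t)=0$ and $q_t(j)\ge\sqrt\theta$, or $\infty$ if there is none. Put
$$a_t(j)=q_t(j)\,\mathbf 1\{q_t(j)\ge\sqrt\theta,\ \tau_j\ge t\},\qquad M_0=\{j:\tau_j<\infty\}.$$
The number $a_t(j)$ is determined by $\mathcal F_{t-1}$, and
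$$p_2\,\mathbb E\,a_t(j)=\Pr(\tau_j=t,\ j\in T_2)\ge\sqrt\theta\,\Pr(\tau_j=t).$$
Summing over $t$ and $j$ gives
$$p_1\sum_{t,j}\mathbb E\,a_t(j)\le xN,\qquad\mathbb E|M_0|\le x\sqrt\theta\,N.\tag{16}$$

Let $\alpha_1,\dots,\alpha_W$ be uniform on $[0,1]$, independent of each other and of everything else. We *mark* position $j$ in slot $t$ if $Z_1(t)=0$ and $\alpha_t\le a_t(j)$. Let $M$ be the set of positions that are ever marked.

If $Z_1(t)=0$ and $\alpha_t\ge\sqrt\theta$, then $E_t(\alpha_t)\subseteq M_0\cup M$. We can thus describe $Y_1^W$ by giving $Y_2^W$, then $S_{M_0\cup M}$, and then each received bit separately:
$$\mathsf H(Y_1^W)\le\mathsf H(Y_2^W)+|M_0|+|M|+\sum_{t:Z_1(t)=0}\Big[\mathbf 1\{\alpha_t<\sqrt\theta\}+\mathsf H(X_t\mid Y_2^{t-1},S_{E_t(\alpha_t)})\Big].$$
The bracket is independent of $Z_1(t)$. Taking expectations and using (1), (16) and Lemma 5,
$$\frac{\mathbb E|T_1|}N\le(1+2\sqrt\theta+\theta)\,p_1w-x+\frac{\mathbb E|M|}N.\tag{17}$$

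It remains to bound $\mathbb E|M|$, and here the number of reports enters. Let $u_i$ be the expected fraction of positions unmarked after slot $t_i$. These numbers form a profile.

Condition on $Z_2^W$ and on $(Z_1(t),\alpha_t)$ for $t\le t_i$. This fixes every $a_t(j)$ with $t\in\mathcal R_i$, because no report arrives inside the round. An unmarked position $j$ stays unmarked through round $i$ with probability
$$\prod_{t\in\mathcal R_i}\big(1-p_1a_t(j)\big)\ge\exp\Big(-c\,p_1\sum_{t\in\mathcal R_i}a_t(j)\Big).$$
Apply Jensen's inequality to a uniformly random position, conditioned on its being unmarked after slot $t_i$. This gives
$$u_i\ln\frac{u_i}{u_{i+1}}\le\frac{c\,p_1}N\sum_{t\in\mathcal R_i}\sum_j\mathbb E\,a_t(j).$$
By (16), $C(u)\le cx$. Lemma 1 then yields
$$\frac{\mathbb E|M|}N=1-u_{r+1}\le1-\rho_r+(cx-1)^+.$$

Since $c\ge1$ and $x\le p_1w$, we have $(cx-1)^+-x\le(c-1)p_1w-\min\{x,1\}$. Substituting in (17),
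$$\frac{\mathbb E|T_1|}N+\min\{x,1\}-1+\rho_r\le(c+2\sqrt\theta+\theta)\,p_1w .$$
Under the balanced demand, the first two terms tend to 1 as $\delta\to0$. This proves Theorem 3. ∎

## VI. Conclusion

We have determined the asymptotic price of batching the feedback in the one-sided problem of [1]. With $r$ reports from the stronger user at predetermined times, the worst-case latency overhead over all codes is $(2+o(1))/r$. Acknowledgements from the weaker user after every slot do not change the constant 2. For oblivious codes, and in particular for linear codes, the worst-case overhead is exactly $\rho_r$ for every $r$.

The extremal channels have erasure rates close to one and very unequal capacities. On a fixed channel with $\epsilon_{12}<\epsilon_1$, finitely many reports remove the overhead entirely. We have not determined whether a non-oblivious code can improve on $\rho_r$ for a particular $r$. By Theorem 2, any such improvement is $o(1/r)$.
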